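# The mutation load of noisy molecular codes with many symbols

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the steady-state mean fitness of molecular codes that mutate by diffusion in the space of encoders. The number of symbols $s$ is large, each of the $m$ meanings has demand $O(1/m)$, and the mutation rate is of order $1/ms^2$. Mutation then acts as a charge on the number of meaning–symbol links. At uniform demand and finite gain, this gives a cube-root lower bound on the load for every reader. It also bounds the error threshold, with an optimal constant at infinite gain. In a two-meaning example, weak mutation delays the coding transition and makes it first order in a scaling limit. At high gain, in an error-free variant, mutation can make the population more accurate than the fittest code by an arbitrarily large factor.

---

A molecular code, such as the pairing of transcription factors with DNA sites, suffers two kinds of error. Its symbols are misread, and the code itself is miscopied between generations. Tlusty [1] treated the first by rate-distortion theory, and the second by a quasi-species equation [2] in which a population diffuses over all encoders. A Gaussian ansatz [1,3] leaves the population centered on the fittest code, with a loss of mean fitness, or *load*, proportional to the square root of the mutation rate $\mu$. This is an expansion for $\mu\to0$ at a fixed alphabet, and it does not say how much mutation a code can bear. The closest rigorous results known to us are the maximum principles of [4,5]. They apply when fitness depends on a fixed number of collective coordinates, which is not the case for a general reader.

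Here we derive a maximum principle for large alphabets that holds uniformly over readers. We find that the code separates into a few strong links and a random background, and that mutation charges a price for each link. From this we obtain a lower bound on the load and a mutation rate beyond which codes perform like random ones. We then solve a many-symbol version of the example in [1]. Since a fuzzy code needs more links than a sharp one, mutation postpones the birth of the code and can later sharpen it. The second effect is an instance of selection for mutational robustness [6].

*Codes and their quasi-species. –* A meaning $\alpha$, drawn with demand $f_\alpha$, is written as symbol $i$ with probability $e_{\alpha i}$ and read as $j$ with probability $r_{ij}$. The reader $r$ is any stochastic matrix. As in [1], the decoder $d_{j\beta}$ is the posterior probability of $\beta$ given $j$. The fitness at gain $\kappa$ is $H=-D-\kappa^{-1}I$, where

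$$D=\sum_{\alpha,i,j,\beta}f_\alpha e_{\alpha i}r_{ij}d_{j\beta}c_{\alpha\beta},\qquad I=\sum_{\alpha,i}f_\alpha e_{\alpha i}\ln\frac{e_{\alpha i}}{u_i},$$

and $u_i=\sum_\alpha f_\alpha e_{\alpha i}$. The distance $c$ is any pseudometric with values in $[0,1]$. We write $H_*=\max H$.

The code space is a product of $m$ simplices. All integrals are taken against its uniform probability measure $\sigma$. The population density obeys [1]

$$\partial_t\Psi=(H-\bar H)\Psi+\mu\nabla^2\Psi,\qquad \bar H=\int H\Psi .$$

We take the Laplacian within the code space, with reflecting walls so that probability is conserved. The steady state is $\Psi=\psi/\int\psi$, where $\psi>0$ is the principal eigenfunction of $H+\mu\nabla^2$ and $\int\psi^2=1$. Its mean fitness is

$$\bar H=\mathcal Q(\psi)=\max_{\int\chi^2=1}\mathcal Q(\chi),\qquad \mathcal Q(\chi)=\int\left(H\chi^2-\mu|\nabla\chi|^2\right).\tag{1}$$

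The density $\psi^2$ describes the distant ancestors of the population [4,5].

Define the scaled mutation rate $\gamma=\mu ms^2/4$. Throughout, $B$ is fixed, $s\to\infty$, and

$$m\ge2,\qquad f_\alpha\le B/m,\qquad 0\le\kappa^{-1}\le B,\qquad B^{-1}\le\gamma\le B.\tag{2}$$

Constants in the general estimates depend only on $B$, so $m$ may grow with $s$.

We need two continuity properties. By the triangle inequality,

$$\frac{\partial D}{\partial e_{\alpha i}}=f_\alpha\sum_{j,\beta,\beta'}r_{ij}d_{j\beta}d_{j\beta'}(c_{\alpha\beta}+c_{\alpha\beta'}-c_{\beta\beta'})\in[0,2f_\alpha].\tag{3}$$

Thus moving a mass $w$ within row $\alpha$ changes $D$ by at most $2f_\alpha w$. Also, two distributions on $s$ points at total variation distance $\delta$ have entropies that differ by at most $\delta\ln s+h_2(\delta)\le2\delta\ln s+1/s$, where $h_2$ is the binary entropy [7]. Hence each of $F=D,I,H$ satisfies

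$$|F(e)-F(e')|\le C\ln s\left(\frac1m\|e-e'\|_1+\frac1s\right).\tag{4}$$

In particular, $H$ varies by $O(\ln s)$ over the code space.

*A maximum principle. –* A *skeleton* is a nonnegative $m\times s$ matrix $x$ whose row sums are less than one. Its nonzero entries are *links*. Row $\alpha$ has $k_\alpha$ links and a *leak* $z_\alpha=1-\sum_ix_{\alpha i}$. We complete the skeleton to an encoder by spreading each leak at random:

$$e^x_{\alpha i}=x_{\alpha i}+z_\alpha\xi_{\alpha i},\qquad \xi\sim\sigma .$$

Write $\hat F(x)=\mathbb EF(e^x)$, and define

$$\Phi(x)=\hat H(x)-\gamma P(x),\qquad P(x)=\frac1m\sum_\alpha\frac{k_\alpha}{z_\alpha^2}.$$

The empty skeleton gives a uniformly random encoder, and $\Phi(0)=\int H\le\bar H$ by Eq. 1.

**Theorem 1.** *Under assumptions (2), for every reader and distance,*

$$\bar H=\sup_x\Phi(x)+O(s^{-1/16}).$$

Each link in row $\alpha$ therefore costs $\mu s^2/4z_\alpha^2$, however weak the link is. The proof occupies the next two sections. It uses only the continuity of $H$ and Eq. 4.

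*The price of a link. –* We first show that this price suffices, which gives the lower bound on $\bar H$. Deleting $k$ specified entries of $\xi_\alpha$ and renormalizing gives a uniform point $\zeta_\alpha$ of the corresponding face, with

$$\mathbb E\|\zeta_\alpha-\xi_\alpha\|_1=2k/s.\tag{5}$$

Given $x$, erase the links of all rows with $k_\alpha>\sqrt s$. If these are a fraction $a$ of the rows, $\gamma P$ falls by at least $\gamma a\sqrt s$ and $\hat H$ falls by at most $C\ln s\,(2a+1/s)$. So $\Phi$ loses at most $O(s^{-1}\ln s)$. We may also assume $\Phi(x)\ge\Phi(0)$, so that $P(x)=O(\ln s)$.

Take $\chi=\prod_\alpha\chi_\alpha$, with $\chi_\alpha=1$ for rows without links. For another row, drop the index $\alpha$ and let $y$ be its $k$ linked entries. Their density under $\sigma$ is $p(y)\propto(1-\sum_i y_i)^{s-k-1}$. With $w=s^{-1/3}z/k$, set

$$\chi_\alpha=p(y)^{-1/2}\prod_i\sqrt{2/w}\,\sin\frac{\pi(y_i-x_i)}w$$

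on the cube $x_i\le y_i\le x_i+w$, and zero elsewhere. Then $\int\chi_\alpha^2=1$, and

$$\|\partial\chi_\alpha/\partial y_i\|_2\le\frac\pi w+\frac{s}{2z(1-s^{-1/3})}=\frac s{2z}\left(1+O(s^{-1/6})\right).$$

Projection onto the code space only shortens a gradient, so $\mu\int|\nabla\chi|^2\le\gamma P(x)(1+O(s^{-1/6}))$. By Eq. 5, a code drawn from $\chi^2$ can be coupled to $e^x$ at mean $\ell_1$ distance $O(s^{-1/3})$ per row. Eqs. 1 and 4 now give $\bar H\ge\Phi(x)-O(s^{-1/6}\ln s)$.

Next we show that the price cannot be avoided. Put $\tau=s^{-2/5}$, and assign to each encoder the skeleton $x(e)_{\alpha i}=(e_{\alpha i}-\tau)_+$. With $n=s-1/\tau-2$, we claim the Hardy inequality

$$\int|\nabla_\alpha\chi|^2\ge\int\left(\frac{n^2k_\alpha}{4z_\alpha^2}-\frac{2s}{\tau^2}\right)\chi^2\tag{6}$$

for every $\chi$ with square-integrable gradient. Here $\nabla_\alpha$ acts on row $\alpha$, and $k_\alpha,z_\alpha$ refer to $x(e)$.

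Again drop $\alpha$. Let $g_i=\min(e_i,\tau)$, so that $z=\sum g_i\ge\tau$. Let $h_i=h(e_i)$, where $h$ is zero below $\tau/2$, one above $\tau$, and linear in between. Put $q=\sum h_i\ge k$, and define

$$Y=h-\frac qz\,g,\qquad W=\frac n{2z}\,Y .$$

The field $W$ is Lipschitz. Its components sum to zero identically, so its divergence within the simplex is $\sum_i\partial_iW_i$. It has no flux through the walls, since $W_i=0$ when $e_i=0$. Expanding $\int|\nabla\chi-W\chi|^2\ge0$ and integrating by parts gives

$$\int|\nabla\chi|^2\ge\int(-\operatorname{div}W-|W|^2)\chi^2 .$$

Since $|h|^2\le q$, $h\cdot g\ge q\tau/2$ and $|g|^2\le\tau z$, we have $|Y|^2\le q$. At least $s-1/\tau$ entries lie below $\tau$, and at most $2z/\tau$ lie between $\tau/2$ and $\tau$. Therefore, almost everywhere,

$$\operatorname{div}Y\le\frac{4z}{\tau^2}-\frac qz\left(s-\frac1\tau-1\right),\qquad Y\cdot\nabla\frac1z\le\frac q{z^2}.$$

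It follows that $\operatorname{div}W\le2s/\tau^2-n^2q/2z^2$ and $|W|^2\le n^2q/4z^2$. This proves Eq. 6.

*The random background. –* It remains to show that selection cannot organize the entries below $\tau$. Put $\omega=\tau^{1/3}\ln s$. Call a positive function *slow* if its logarithm varies by $O(ms\omega)$ over Euclidean distances up to $2\sqrt{m\tau}$.

The eigenfunction $\psi$ is slow. To see this, let $\psi_t=e^{t\nabla^2}\psi$. Since $|\nabla^2\psi|\le K\psi$ with $K=O(ms^2\ln s)$, we have $e^{-Kt}\psi\le\psi_t\le e^{Kt}\psi$. The Li–Yau inequality for positive solutions of the reflecting heat equation, on a convex body of dimension $N$, states that for $0<t<t'$,

$$\psi_t(e)\le\psi_{t'}(e')\left(\frac{t'}t\right)^{N/2}\exp\frac{|e-e'|^2}{4(t'-t)}.$$

See [8], and [9] for a version that needs no smooth boundary. The claim follows from $N\le ms$ on choosing $t=\tau^{1/3}/s$ and $t'-t=\tau^{2/3}/s$.

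We also use concentration of measure. Let $\nu$ be a law on a product of $m$ simplices, each with at least $s/2+1$ vertices. Let $\mathcal K$ be its relative entropy with respect to the uniform law. If $F$ obeys Eq. 4, then

$$|\mathbb E_\nu F-\mathbb E_{\rm unif}F|\le C\ln s\left(\sqrt{\mathcal K/ms}+1/s\right).\tag{7}$$

Indeed, $F$ is within $O(s^{-1}\ln s)$ of the Lipschitz function $\inf_{e'}[F(e')+Cm^{-1}\ln s\,\|e-e'\|_1]$. Represent each row by the squared moduli of a uniform complex unit vector, a standard device (compare [10]). This gives a function with Lipschitz constant $L=O(m^{-1/2}\ln s)$ on a product of spheres with Ricci curvature at least $s$. Such a function is sub-Gaussian with variance parameter $L^2/s$ [11]. Its mean therefore shifts by at most $L\sqrt{2\mathcal K/s}$, which gives Eq. 7.

Now let $\chi$ be slow, draw $e$ from a density proportional to $\chi^2$, and condition on $x(e)=x$. The unlinked entries of row $\alpha$ have the form $(z_\alpha-k_\alpha\tau)\zeta_\alpha$, with $\zeta_\alpha$ in a face of the simplex. Under $\sigma$, the point $\zeta_\alpha$ would be uniform, conditioned on none of these entries exceeding $\tau$. That event has probability at least $1-s(1-\tau)^{s-1/\tau-1}\ge1/2$.

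All encoders with skeleton $x$ lie within distance $\sqrt{m\tau}$ of $x$. By slowness, the conditional density of $\zeta$ relative to the uniform law is at most $2^me^{O(ms\omega)}$. Eq. 7 lets us replace $\zeta$ by a uniform point. By Eq. 5, each resulting row can be coupled to that of $e^x$ at mean $\ell_1$ distance at most $4k_\alpha\tau$. Hence

$$\mathbb E[H\mid x]\le\hat H(x)+C\ln s\left(\sqrt\omega+\tau P(x)\right).$$

Combining this with Eq. 6, we obtain for every slow $\chi$

$$\mathcal Q(\chi)\le\int U(x(e))\,\chi^2,\qquad U=\hat H-(1-\eta)\gamma P+\eta,\tag{8}$$

where $\eta=O(s^{-1/15}\ln^{3/2}s)$. If $P$ exceeds a large multiple of $\ln s$, then $U\le\Phi(0)-1$. Otherwise $\eta P=O(s^{-1/16})$. Thus

$$U\le\max\{\Phi,\ \Phi(0)-1\}+O(s^{-1/16}).\tag{9}$$

Taking $\chi=\psi$ completes the proof of Theorem 1. ∎

Slowness also bounds $\psi$ pointwise. For $x=x(e)$, the possible values of $e^x$ fill a set of measure $\prod_\alpha z_\alpha^{s-1}$. Since $\mathbb E|\xi|^2\le2m/s$, at least half of this set lies within $2\sqrt{m\tau}$ of $e$. The normalization $\int\psi^2=1$ then forces

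$$\ln\psi(e)^2\le s\sum_\alpha\ln(1/z_\alpha)+O(ms\omega).\tag{10}$$

*Limits that hold for every reader. –* A larger leak makes links cheaper but spoils the code. The balance is governed by

$$\min_{z>0}\left(bz+\frac{\gamma k}{z^2}\right)=3(b/2)^{2/3}(\gamma k)^{1/3}.\tag{11}$$

The exponent $1/3$ is familiar from the Airy problem of an optimum at a wall. Here it appears even if there are fittest codes in the interior of the code space.

**Theorem 2.** *Assume (2), uniform demand and a fixed finite gain. Put $b=e^{-4\kappa-2}/(120\kappa)$. For every reader and distance,*

$$H_*-\bar H\ge\min\{b,\ (b^2\gamma)^{1/3}\}-o(1).$$

*If some fittest code has at most $k\le1/\gamma$ nonzero entries per row, then $H_*-\bar H\le(3+\kappa^{-1})(k\gamma)^{1/3}+o(1)$.*

*Proof.* Let $\delta=e^{-2\kappa-1}$. For any encoder, put $M_\alpha=\sum_i(\delta u_i-e_{\alpha i})_+$. In each row, raise the entries below $\delta u_i$ to that level. Take the mass from entries above $u_i$, without lowering them below $u_i$. This is possible because $M_\alpha\le\sum_i(e_{\alpha i}-u_i)_+$.

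The relative entropy of the row with respect to the old $u$ falls by at least $M_\alpha\ln(1/\delta)$, and updating $u$ lowers $I$ further. By Eq. 3, $D$ rises by at most $2\sum f_\alpha M_\alpha$. Hence

$$H_*-H(e)\ge\kappa^{-1}\sum_\alpha f_\alpha M_\alpha .$$

Apply this to $e^x$, and let $\bar z$ be the mean leak. Consider the $\lfloor m/2\rfloor\ge m/3$ rows with the smallest leaks. Each has $z_\alpha\le2\bar z$ and $m^{-1}\sum_{\beta\ne\alpha}z_\beta\ge\bar z/2$. For an unlinked entry of such a row, Jensen's inequality over the other rows gives

$$\mathbb E(\delta u_i-e^x_{\alpha i})_+\ge\bar z\,\mathbb E\left(\frac\delta{2s}-2\xi_{\alpha i}\right)_+\ge\frac{\bar z\delta}{4s}\Pr\left(\xi_{\alpha i}\le\frac\delta{8s}\right)\ge\frac{\bar z\delta^2}{40s}.$$

Summing yields $H_*-\hat H\ge b\bar z-3bP/s$. For large $s$, then, $H_*-\Phi$ is at least the average over rows of $bz_\alpha+\gamma k_\alpha/2z_\alpha^2$. A row without links contributes $b$. Any other row contributes at least $(b^2\gamma)^{1/3}$, by Eq. 11.

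For the upper bound, take $x=(1-z)e^*$, where $e^*$ is the fittest code and $z=(k\gamma)^{1/3}$. The cost $I$ is convex, and $\mathbb EI(\xi)\le\ln s-\sum_{l=2}^s1/l\le1$. With Eq. 3, this gives $\hat H\ge H_*-(2+\kappa^{-1})z$, while $\gamma P\le z$. ∎

At a high enough mutation rate, no link is worth its price.

**Theorem 3.** *Assume (2), and suppose that for a fixed $a>0$,*

$$\mu s^2\ge(1+a)\,\tfrac{16}{27}\,(2+\kappa^{-1})\max_\alpha f_\alpha .$$

*Then the population averages of $D$ and $I$ differ by $o(1)$ from those of a uniformly random encoder. At $\kappa=\infty$, the constant $32/27$ cannot be replaced by a smaller one valid for all $m$.*

*Proof.* Eq. 3 gives $\hat D(x)\ge\hat D(0)-2\sum f_\alpha(1-z_\alpha)$. The tangent plane to the convex function $I$ at $\xi$, whose symbol usage we denote by $u$, gives

$$\hat I(x)\ge\hat I(0)-\sum_\alpha f_\alpha(1-z_\alpha)\,\mathbb E\left[(s\xi_{\alpha1}-1)\ln\frac{\xi_{\alpha1}}{u_1}\right].$$

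The expectation equals $1-1/s-\operatorname{Cov}(s\xi_{\alpha1},\ln u_1)$. This is at most one, since $u_1$ increases with $\xi_{\alpha1}$. Because $(1-z)z^2\le4/27$, every row has $1-z_\alpha\le\frac4{27}k_\alpha/z_\alpha^2$. Therefore $\hat H\le\Phi(0)+\gamma P/(1+a)$.

Eq. 8 and $\bar H\ge\Phi(0)$ now imply $\int P\psi^2=O_a(\eta)$. By Eq. 10 and $\ln(1/z_\alpha)\le k_\alpha/z_\alpha^2$, the relative entropy of $\psi^2$ is $O_a(ms(\eta+\omega))$. The relative entropy of the normalized density $\psi^t$ increases with $t>0$, its derivative being $t$ times the variance of $\ln\psi$. So the same bound holds for $\Psi$, and Eq. 7 proves the first claim.

For sharpness, fix $m$ and take uniform demand $f=1/m$. Place meaning 1 at distance one from the others, which are at mutual distance zero. Let symbol 1 be read correctly, and let the remaining symbols be confused uniformly among themselves. Then $\hat D(0)\to2f(1-f)$. The single link $x_{11}=1/3$ multiplies this by $2/(3-f)$, saving at least $\frac23f(1-f)^2$ at the price $\frac9{16}\mu s^2$. By Theorem 1, the population beats a random encoder by a fixed margin at any fixed $\mu s^2<\frac{32}{27}f(1-f)^2$. Now take $m$ large. ∎

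*A delayed coding transition. –* Take two equally demanded meanings at distance one, and divide the symbols into two blocks of $s/2$ synonyms. A symbol is read as a uniform member of its own block with probability $1-\varepsilon$, and of the other block otherwise. For $s=2$ this is the first example of [1].

We first locate the fittest code. Put $\theta=1-2\varepsilon$ and $t_i=(e_{1i}-e_{2i})/2u_i$. Let $A$ be the sum of $u_it_i$ over the first block, and let $V$ be the probability of reading a symbol in that block. Then

$$\frac12-D=\frac{\theta^2A^2}{2V(1-V)}\le\frac{\theta^2}2\sum_iu_it_i^2,\qquad I=\sum_iu_i\phi(t_i),\tag{12}$$

where $\phi(t)=\ln2-h_2(\frac{1+t}2)=t^2/2+t^4/12+\cdots$. The inequality follows from Cauchy–Schwarz in each block, since $V$ is at least as close to $1/2$ as the usage of the block. Consequently

$$H_*+\tfrac12=\max_t\left[\theta^2t^2/2-\kappa^{-1}\phi(t)\right],$$

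and the maximum is attained by a symmetric code with one symbol in each block. For every even $s$, the transition without mutation is continuous and occurs at $\kappa_c=\theta^{-2}$, as found in [1]. Just above it, $H_*+\frac12\sim\frac3{4\kappa_c}(\kappa/\kappa_c-1)^2$.

Since $\Phi\le-\gamma P$ and $\Phi(0)$ is bounded, only skeletons with boundedly many links matter. For these, uniformly as $s\to\infty$, $\hat D$ is obtained by splitting each leak equally between the blocks, and

$$\hat I\to\sum_i\iota(x_{1i},x_{2i})+\mathbb E\,\iota(z_1E_1,z_2E_2).$$

Here $E_1,E_2$ are independent unit exponentials, and $\iota(v,w)=\frac v2\ln\frac{2v}{v+w}+\frac w2\ln\frac{2w}{v+w}$. We use these limiting forms below.

The function $\iota$ is convex, symmetric and homogeneous. The last term is therefore at least $J\bar z$, with equality when $z_1=z_2$, where $J=\int_0^1\phi(t)\,dt=\ln2-\frac12$. If both rows have links, let $e'$ be the skeleton with its rows normalized. The tangent planes of $\iota$ at the columns of $e'$ give

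$$\hat I\ge(1-2\bar z)I(e')+J\bar z.\tag{13}$$

**Theorem 4.** *In this example, fix $0<\varepsilon<1/2$ and $y\ge0$. Put $\ell=3(J/2\kappa_c)^{2/3}\gamma^{1/3}$ and $\kappa=\kappa_c(1+y\sqrt{\kappa_c\ell})$. As $s\to\infty$ and then $\gamma\to0$,*

$$\frac{\bar H+1/2}{\ell}\to\max\left\{-1,\ \tfrac34y^2-2^{1/3}\right\}.$$

On this scale the mean fitness has a kink, so the transition is first order. The kink lies at

$$\kappa/\kappa_c-1=\sqrt{2(2^{1/3}-1)}\;J^{1/3}(\kappa_c\mu s^2)^{1/6}\approx0.417\,(\kappa_c\mu s^2)^{1/6}.$$

*Proof.* Here $H_*+\frac12=(\frac34y^2+o(1))\ell$. For the lower bound, use two skeletons with equal leaks $z$. The first links both meanings to one symbol, and has $\Phi=-\frac12-Jz/\kappa-\gamma/z^2$. The second is $(1-z)e^*$, and has $\Phi=H_*-Jz/\kappa-2\gamma/z^2+o(z)$. Eq. 11 gives the two branches.

For the upper bound, consider skeletons with $\Phi\ge-\frac12-2\ell$. Eq. 12 and $t^2/2+t^4/12\le\phi(t)\le t^2$ imply, by Jensen's inequality, that $\hat H+\frac12\le o(1)-\hat I^2/12\kappa$. Hence $\hat I\to0$. It follows that $\bar z\to0$, that both rows have links, and that $I(e')\to0$.

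The gradient of $D$ with respect to the block masses is $O(|A|)$, because $\varepsilon\le V\le1-\varepsilon$. Since $A(e')\to0$, we get $\hat D=D(e')+o(\bar z)$. Eqs. 11 and 13 yield

$$\Phi\le H(e')-(1-o(1))\,\ell\,\frac{k_1^{1/3}+k_2^{1/3}}2 .$$

If $k_1,k_2\ge2$, this is bounded by the second branch. Otherwise one row has a single link. Let $w$ be the weight that the other row of $e'$ puts off that symbol. Then $I(e')\ge\frac w2\ln2$, so $w\to0$, while $\frac12-D(e')=O(w^2)$. Thus $H(e')\le-\frac12$, and $\Phi$ is bounded by the first branch. ∎

*Sharpening by mutations. –* At high gain, the fittest code keeps a weak link from each meaning to the wrong block, because this lowers the cost $I$. Mutation can make that link too expensive.

**Theorem 5.** *In the same example let $\varepsilon=0$, and let $D_*>0$ be the distortion of the fittest codes. For every sufficiently large $\kappa$, set $z_0=100D_*/\kappa$ and $\mu=z_0^3/s^2$. Then the mean distortion of the population satisfies*

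$$\limsup_{s\to\infty}\int D\Psi\le\frac{3400}{\kappa}\,D_* .$$

*Proof.* By Eq. 12, all fittest codes have $|t_i|=1-2p$ on the symbols they use, where $\ln\frac{1-p}p=2\kappa(1-2p)$ and $p\to0$ as $\kappa\to\infty$. Their distortion is $D_*=2p(1-p)$. Let $H_0=-\kappa^{-1}\ln2$ be the fitness of an error-free code. For large $\kappa$,

$$0\le H_*-H_0=-2p^2-\kappa^{-1}\ln(1-p)\le D_*/\kappa=0.01z_0 .$$

The skeleton with one link per row, in different blocks, and with both leaks equal to $z_0$ has $\hat D\le z_0$ and $\gamma P=z_0/2$. So $\bar H\ge H_0-1.5z_0-o(1)$.

We next exclude competing skeletons. Let $a_\alpha$ be the mass of row $\alpha$ outside block $\alpha$. Then

$$D=\frac{(1-a_1)a_2}{1-a_1+a_2}+\frac{(1-a_2)a_1}{1-a_2+a_1}.$$

This function vanishes only at $(0,0)$ and $(1,1)$, and its gradient at the origin is $(1,1)$.

Suppose $\hat H\ge H_0-2z_0$. For large $\kappa$, $\hat D$ is then small. After exchanging the blocks if necessary, the $a_\alpha$ are small, and so are the leaks $z_\alpha\le2a_\alpha$. Passing from $e'$, with masses $a'_\alpha$, to the leaky code raises $a_\alpha$ by $z_\alpha(\frac12-a_\alpha')$. Hence $(\hat D-D(e'))/\bar z\to1$ uniformly as $\kappa\to\infty$. With Eq. 13 this gives $\hat H\le H_*-0.99\bar z$, and so

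$$\Phi\le H_0+0.01z_0-\frac12\sum_\alpha\left(0.99z_\alpha+\frac{k_\alpha z_0^3}{2z_\alpha^2}\right).$$

By Eq. 11, each bracket is at least $1.48z_0$. It is at least $1.87z_0$ unless $k_\alpha=1$ and $z_0/2<z_\alpha<2z_0$. Let $\mathcal G$ be the set of encoders whose skeleton $x(e)$ meets these two conditions in both rows. Eq. 9 shows that, for large $s$, $U\le\bar H-0.15z_0$ off $\mathcal G$, while $U\le\bar H+o(1)$ everywhere.

To locate the population itself, we use Agmon's exponential weights [12]. Put

$$R=\sum_\alpha\left(1-\max_ie_{\alpha i}\right),\qquad\varphi=\frac s{4z_0}(R-4z_0)_+ .$$

The function $\varphi$ and its gradient vanish on $\mathcal G$. Moreover $\mu|\nabla\varphi|^2\le z_0/8$, and $\psi e^\varphi$ is slow. Testing the eigenvalue equation against $\psi e^{2\varphi}$ gives

$$\mathcal Q(\psi e^\varphi)=\int\left(\bar H-\mu|\nabla\varphi|^2\right)\psi^2e^{2\varphi}.$$

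Since $1/8<0.15$, comparison with Eq. 8 yields $\int_{\mathcal G^c}\psi^2e^{2\varphi}=o(1)$. In particular $\int_{\mathcal G}\psi^2\to1$. Eq. 10 bounds $\psi$ on $\mathcal G$, and therefore

$$\int\psi\ge(z_0/2)^se^{-o(s)}.$$

On the other hand, $\sigma(R\le v)\le s^2v^{2s-2}$. By Cauchy–Schwarz, for large $s$,

$$\left(\int_{R>30z_0}\psi\right)^2\le\sum_{l\ge30}s^2[(l+1)z_0]^{2s-2}e^{-s(l-4)/2}\le(z_0/4)^{2s}.$$

So all but a fraction $2^{-s+o(s)}$ of the population has $R\le30z_0$.

Consider such a code. If the largest entries of its two rows lie in different blocks, Eq. 3 gives $D\le30z_0$. If they lie in the same block, then $D\ge\frac12-30z_0$, so $H_*-H\ge\frac14$ and $D\le\frac12\le2(H_*-H)$. Averaging over the population,

$$\int D\Psi\le30z_0+2(H_*-\bar H)+o(1)\le34z_0+o(1).\qquad\blacksquare$$

The mutating population is less fit than the optimum, since it pays a higher cost $I$, but it makes fewer errors. We have not optimized the constants of Theorems 2 and 5, and the error term of Theorem 1 decays too slowly to give numbers for 64 codons. The results also depend on the mutation law of [1], in which the binding probabilities themselves diffuse. Whether links carry a similar price when binding energies diffuse instead remains open.

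---

[1] T. Tlusty, Phys. Rev. Lett. **100**, 048101 (2008); arXiv:1007.4149.

[2] M. Eigen, Naturwissenschaften **58**, 465 (1971).

[3] T. Tlusty, Proc. Natl. Acad. Sci. USA **105**, 8238 (2008); arXiv:1007.4120.

[4] J. Hermisson, O. Redner, H. Wagner and E. Baake, Theor. Popul. Biol. **62**, 9 (2002).

[5] E. Baake, M. Baake, A. Bovier and M. Klein, J. Math. Biol. **50**, 83 (2005); arXiv:q-bio/0311020.

[6] C. O. Wilke, J. L. Wang, C. Ofria, R. E. Lenski and C. Adami, Nature **412**, 331 (2001).

[7] Z. Zhang, IEEE Trans. Inf. Theory **53**, 3280 (2007).

[8] P. Li and S.-T. Yau, Acta Math. **156**, 153 (1986).

[9] N. Garofalo and A. Mondino, Nonlinear Anal. **95**, 721 (2014).

[10] B. Klartag, *Poincaré inequalities and moment maps*, arXiv:1104.2791.

[11] M. Ledoux, *The Concentration of Measure Phenomenon* (American Mathematical Society, 2001).

[12] S. Agmon, *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations* (Princeton University Press, 1982).
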